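# The Price of Adding Noise Once: Limits of Private Learning from Human Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Zhang (2023) showed that the item parameters of the Rasch model can be estimated to entrywise error about $(np)^{-1/2}$ when $n$ users answer each of $m$ items with probability $p$. They made their estimator private by adding noise, once, to a table of counts. We determine how far this design can be improved, allowing any additive statistic, any noise distribution and any downstream estimator. Our results also cover all non-interactive locally private protocols.

Let $r$ be the optimal private error. Up to logarithms, one noisy release attains $r$ on average over the items, and two successive releases attain it on every item. However, if $mp=o(\log n)$, the best entrywise error after one release is $n^{\pm o(1)}\min\{\sqrt r,\ r+\tau/\sqrt p\}$, where $\tau$ is the privacy term in $r$. The gap is polynomial even with a trusted curator and a constant privacy budget, where $(np)^{-1/2}$ can become $(np)^{-1/4}$. For $r\ge1/m$, the gap closes once $mp\gtrsim\log n$.

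## 1 INTRODUCTION

The Rasch model (Rasch, 1960) is a standard description of binary data from tests, surveys and rating platforms. A user $l$ with ability $\theta_l^*$ responds positively to an item $i$ with difficulty $\beta_i^*$ with probability
$$\Pr(X_{li}=1)=\sigma(\theta_l^*-\beta_i^*),\qquad \sigma(t)=(1+e^{-t})^{-1}.\tag{1}$$
Nguyen and Zhang (2023) gave an entrywise guarantee for a spectral estimator of $\beta^*$ and proposed a differentially private version of it. Their work raises two questions, which turn out to be linked.

**Sampling Conditions.** Their guarantee assumes $np^2\gtrsim\log m$ and $mp\gtrsim\log n$. Without privacy, neither condition is needed: Yang and Ma (2024) obtain the same rate, up to logarithms, when $mp\ge2$ and $np\gtrsim\log^3n$ (see also Yang and Ma, 2026). Can the conditions be dropped under privacy too?

**Adding Noise Once.** The private spectral algorithm perturbs a statistic chosen in advance and never returns to the data. We call such a mechanism *one-shot*. It suits a single round of secure aggregation or the publication of a table. Nguyen and Zhang explore the design by comparing noise distributions and by sparsifying the table. How well does the best one-shot mechanism do?

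**Our Contributions.**

- In Section 3, we prove a lower bound for all one-shot mechanisms, central or local. With few responses per user, the entrywise error can be as large as the square root of the optimal private error.
- In Section 4, we give estimators that match this bound, and we show that a second round removes the loss. In particular, the two sampling conditions reappear. At a constant privacy budget, a one-shot curator keeps the non-private rate essentially if and only if at least one of them holds.

All proofs of theorems are in the appendices.

## 2 PROBLEM DESCRIPTION & ONE-SHOT MECHANISMS

We use the uniform sampling model of Nguyen and Zhang (2023). All $\theta_l^*$ and $\beta_i^*$ lie in $[-B,B]$ for a fixed $B>0$, and $\sum_i\beta_i^*=0$. The indicators $A_{li}$ are independent Bernoulli$(p)$. If $A_{li}=1$, the response $X_{li}$ is drawn independently from (1). Otherwise $X_{li}=*$.

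Two datasets are neighbors if they differ in one row of $X\in\{0,1,*\}^{n\times m}$. Thus both a user's responses and the set of items she answered are protected.

In the **central model**, the output must satisfy $\frac{\epsilon^2}2$-concentrated differential privacy (CDP). That is, the Rényi divergence of each order $\alpha>1$ between its laws on neighbors is at most $\alpha\epsilon^2/2$. Every $\epsilon$-DP mechanism qualifies (Bun and Steinke, 2016).

In the **local model**, each user sends one $\epsilon$-DP message, through a randomizer that may depend on earlier messages. In both models there may be a public random seed, and privacy must hold for each of its values.

**Definition 2.1.** A central mechanism is *one-shot* if it releases
$$\sum_{l=1}^n\phi_l(X_l)+Z$$
and this release is private. Here $X_l$ is row $l$, the vector-valued maps $\phi_l$ are arbitrary, and $Z$ is independent of the data. A local mechanism is *one-shot* if its randomizers do not depend on earlier messages. The estimate may be any function of the release and the seed.

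The definition covers dense and sparsified pairwise counts with discrete Gaussian or Laplace noise, whenever the noise makes the counts private. It also covers randomized response without shuffling.

Set $N=n\epsilon$ in the central model and $N=\sqrt n\,\epsilon$ in the local model, and write
$$k=mp,\qquad s=\frac1{\sqrt{np}},\qquad \tau=\frac1N\sqrt{\frac mp},\qquad r=s+\tau .$$
We assume throughout that $n,m\ge4$, $k\ge1$, $\epsilon\le1$ and $r\le1$.

Let $\mathcal R$ be the minimax value of $(\mathbb E\|\hat\beta-\beta^*\|_\infty^2)^{1/2}$ over all private estimators, and let $\mathcal R_1$ be its minimax value over one-shot estimators. Constants $c,C$ depend only on $B$ and may change between lines. The notation $\tilde O$ hides powers of $\log n$. Results hold in both models unless one is specified.

## 3 LOWER BOUNDS

### 3.1 Arbitrary Private Mechanisms

We begin with a benchmark.

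**Theorem 3.1.** *Every private estimator satisfies $\sup_{\theta^*,\beta^*}\mathbb E\,\frac1m\|\hat\beta-\beta^*\|_2^2\ge cr^2$. In particular, $\mathcal R\ge cr$.*

The proof is a standard Fisher information argument, in the manner of Barnes et al. (2020) and Cai et al. (2023).

### 3.2 One-Shot Mechanisms

The following is our main result.

**Theorem 3.2.** *For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$ and $B$, such that*
$$\mathcal R_1\ \ge\ c\left(r+\min\left\{n^{-\gamma}e^{-C_\gamma mp}\sqrt r,\ \frac{\tau}{\sqrt p}\right\}\right).$$

The hard instance has two clusters of items, easy and difficult, and a single item halfway between them. We move this item by about $\delta$ and compensate by changing the abilities of a small fraction of the users. The compensation has no effect on the joint law of any small number of responses to the other items.

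The move is still visible at order $\delta$, but only in correlations whose signs depend on the clusters of the other items a user answered. A mechanism that has learned the clusters can combine these correlations before adding noise. A one-shot mechanism cannot, and it loses a factor $1/\sqrt p$ on this signal. The remaining signal has order $\delta^2$, which explains the term $\sqrt r$.

The unknown abilities drive this phenomenon. For private ranking from pairwise comparisons with a common preference model, Cai et al. (2025) show that one release of noisy win counts is optimal.

Interaction is known to help in local privacy. Examples include specially constructed problems (Kasiviswanathan et al., 2011), learning linear models (Dagan and Feldman, 2020), block-sparse means (Acharya et al., 2022) and quadratic functionals (Butucea et al., 2023). Theorem 3.2 concerns an unstructured parameter vector in a classical model, and it applies to a trusted curator as well. We know of no earlier separation of this kind for item response models.

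Our testing inequality (Lemma A.1) adapts the operator-norm bounds of Duchi et al. (2018) and Edmonds et al. (2020), and the hybrid argument of Cheu and Ullman (2021). Matching moments with a signed measure is also a classical device. The new ingredient is the Rasch construction.

## 4 MATCHING ESTIMATORS

### 4.1 Error Guarantees

For an ability distribution $G$, write $\sigma_i(\theta)=\sigma(\theta-\beta_i)$ and $u=\frac1m\sum_i\sigma_i$. With $k_0=\min\{\lfloor k\rfloor,\lceil\log^2n\rceil\}$, define
$$P_{ij}=\int\sigma_i(1-\sigma_j)\,dG,\qquad M_{it}=\int\sigma_iu^t\,dG,\qquad H_q=\int\binom{k_0}qu^q(1-u)^{k_0-q}\,dG,\tag{2}$$
for $t\in\{0,1,2\}$ and $0\le q\le k_0$. These describe pairwise counts, item totals weighted by the user's score, and a score histogram. The spectral method of Nguyen and Zhang (2022) rests on the identity
$$e^{\beta_i}P_{ij}=e^{\beta_j}P_{ji}.\tag{3}$$

> **Algorithm 1** (details in Appendix B). Split the users into four fixed groups.
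>
> 1. Release noisy item totals from group 1. For each $G$ in a finite net, convert them into a candidate difficulty vector.
> 2. Release noisy pairwise counts from group 2. Select the candidate $\tilde\beta$ that best agrees with (3).
> 3. Use group 3 to take one step of the spectral iteration from $\tilde\beta$.
> 4. As an alternative to step 3, release noisy versions of $M$ and $H$ from group 4. Return any difficulties consistent with them and close to $\tilde\beta$ on average.

**Theorem 4.1.** *There are one-shot estimators with the following guarantees, with probability $1-O(1/n)$ and in root mean square.*

*(a) The average error $\|\tilde\beta-\beta^*\|_2/\sqrt m$ is $\tilde O(r)$.*

*(b) The entrywise error is $\tilde O(r+\tau/\sqrt p)$.*

*(c) If $r\ge1/m$, the entrywise error is $\tilde O(r+e^{-cmp}\sqrt r)$.*

**Theorem 4.2.** *Two one-shot releases, the second chosen after seeing the first, achieve entrywise error $\tilde O(r)$ under the same privacy budget. Hence $\mathcal R=\tilde\Theta(r)$.*

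For $r\ge1/m$, Theorems 3.2 and 4.1 identify the one-shot rate as
$$r+\min\left\{e^{-\Theta(mp)}\sqrt r,\ \tau/\sqrt p\right\},$$
up to an arbitrarily small power of $n$ and the constant in the exponent.

In the central model, $\tau\le s$ exactly when $n\ge m/\epsilon^2$. Up to logarithms, this is therefore the sample size at which privacy becomes free. The supplement of Nguyen and Zhang (2023) states the sufficient condition $n\gtrsim m^2/(p\epsilon)^2$, in addition to their sampling conditions.

### 4.2 The Role of the Sampling Conditions

**Corollary 4.3.** *If $mp=o(\log n)$, then $\mathcal R_1=n^{\pm o(1)}\min\{\sqrt r,\ r+\tau/\sqrt p\}$. If $mp\ge C\log n$ and $r\ge1/m$, then $\mathcal R_1=\tilde\Theta(r)$.*

The first claim needs no lower bound on $r$. If $r<1/m$, then $\tau/\sqrt p\le\sqrt m\,r\le\sqrt r$, so Theorem 4.1(b) suffices.

For bounded $mp$ and $\epsilon=1$, the number of users needed for error $\alpha$ is as follows, up to subpolynomial factors.

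| Goal | Central | Local |
|---|---|---|
| Average error, one release | $m/\alpha^2$ | $m^2/\alpha^2$ |
| Entrywise error, two releases | $m/\alpha^2$ | $m^2/\alpha^2$ |
| Entrywise error, one release | $m/\alpha^2+\min\{m/\alpha^4,\ m^{3/2}/\alpha\}$ | $\min\{m^2/\alpha^4,\ m^3/\alpha^2\}$ |

Nguyen and Zhang showed that the non-private error is shared almost equally by the items. After one private release of sparse responses, an estimator with optimal average error cannot have this property in general.

**Corollary 4.4.** *Consider the central model with $\epsilon=1$ and $n\ge m$.*

*(a) If $np^2\ge1$ or $mp\ge C\log n$, then $\mathcal R_1=\tilde O(1/\sqrt{np})$.*

*(b) If $np^2\le n^{-\kappa}$, $mp=o(\log n)$ and $np\ge n^\kappa$ for a fixed $\kappa>0$, then $\mathcal R_1\ge n^{\kappa/4-o(1)}/\sqrt{np}$.*

*Proof.* Here $s\le r\le2s$ and $\tau/\sqrt p=\sqrt m\,s^2=s\sqrt{mp/(np^2)}$. For (a), suppose first that $mp\ge C\log n$. Use Theorem 4.1(c) if $r\ge1/m$, and Theorem 4.1(b) otherwise. If instead $mp<C\log n$ and $np^2\ge1$, use Theorem 4.1(b). Part (b) follows from Theorem 3.2. ∎

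## 5 ETHICAL DISCUSSIONS

A published noisy table may support accurate calibration of most test items while leaving a few poorly determined. Examinees who receive those items bear the error, and an average accuracy figure will not reveal it. A second round of collection addresses this without weakening privacy.

## 6 CONCLUSION

When users answer few items, no choice of statistic, sparsification or noise makes a single additive release optimal for entrywise Rasch estimation in general. Two releases suffice.

Some questions remain. Our estimators establish statistical rates and are not claimed to run in polynomial time. Our one-shot bounds need not match when $r<1/m$ and $mp\gtrsim\log n$ both hold. Finally, the lower bounds use the privacy of the missingness pattern and do not address public assignments.

## A Proofs of Lower Bounds

The information and total variation bounds below hold for each value of the public seed and are preserved by averaging over it. We therefore omit the seed. By CDP with $\alpha=2$, the $\chi^2$ divergence between outputs on neighbors is at most $e^{\epsilon^2}-1\le2\epsilon^2$.

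### A.1 Proof of Theorem 3.1

Set all abilities to zero and let $m'=\lfloor m/2\rfloor$. Take $\beta_{2i-1}=-\beta_{2i}=b_i\in[-B,B]$, with any leftover difficulty equal to zero. The score $S_l\in\mathbb R^{m'}$ of row $l$ has mean zero and covariance at most $\frac p2I$.

Let $O$ be a CDP output. Let $\ell(x,\cdot)$ be the density of the law of $O$ given $X_l=x$, relative to the law of $O$. Joint convexity of $\chi^2$ gives $\mathbb E_O(\ell(x,O)-1)^2\le2\epsilon^2$ for each $x$. Since
$$\mathbb E[S_l\mid O=o]=\mathbb E_{X_l}\big[S_l\,(\ell(X_l,o)-1)\big],$$
Cauchy–Schwarz in each unit direction gives $\mathbb E\|\mathbb E[S_l\mid O]\|_2^2\le p\epsilon^2$.

The score of $O$ is $\sum_l\mathbb E[S_l\mid O]$, so its Fisher information $\mathcal I$ has trace at most $n^2p\epsilon^2$. In the local model, apply the one-row bound to each message given the earlier ones. The chain rule then bounds the trace by $np\epsilon^2$. Data processing also bounds it by $nm'p/2$. In both models,
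$$\frac{\operatorname{tr}\mathcal I}{m'}\le\min\left\{\frac{np}2,\frac{3N^2p}m\right\}\le\frac{12}{r^2}.$$

Give the $b_i$ independent priors with density $B^{-1}\cos^2(\pi b/2B)$. The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E(\hat b_i-b_i)^2\ge(\mathbb E\,\mathcal I_{ii}+\pi^2/B^2)^{-1}$. Averaging over $i$ and applying Jensen's inequality finishes the proof. ∎

### A.2 Preliminaries for Theorem 3.2

For a distribution $U$ on rows, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_U$ refer to $L^2(U)$.

**Lemma A.1.** *Let $v$ be a random index, and let $L_v$ and $L_v+h_v$ be probability densities relative to $U$. Suppose that*
$$\mathbb E_v\langle h_v,\psi\rangle^2\le\lambda^2\|\psi\|_U^2\quad\text{for all }\psi.\tag{4}$$
*Run a one-shot mechanism on $n$ i.i.d. rows from each density. The total variation distance between the two releases, averaged over $v$, is at most $3N\lambda$.*

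*Proof.* In the local model, let $R_l$ be the randomizer of user $l$. In the central model, let $R_l(x)=\phi_l(x)+Z$. This is a translate of the release with the other rows fixed, so it is CDP.

Fix a row $x_0$. Let $Q$ be the law of $R_l(x_0)$, and let $\ell(x,\cdot)$ be the density of $R_l(x)$ relative to $Q$. The two densities of $R_l(X_l)$ differ by $\langle h_v,\ell(\cdot,o)-1\rangle$, because $\langle h_v,1\rangle=0$. By (4),
$$\mathbb E_v\,\mathbb E_{o\sim Q}\langle h_v,\ell(\cdot,o)-1\rangle^2\le2\epsilon^2\lambda^2.\tag{5}$$

In the central model, change the law of one row at a time. Two consecutive releases are obtained from $R_l(X_l)$ by adding an independent sum with the same law. By (5), their average distance is at most $\epsilon\lambda$. The total is at most $n\epsilon\lambda$.

In the local model, $\ell\ge e^{-1}$. So (5) bounds the average $\chi^2$ divergence of each message, and hence its KL divergence, by $2e\epsilon^2\lambda^2$. Sum over users and apply the inequalities of Pinsker and Jensen. ∎

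**Lemma A.2.** *Fix $a\in(0,1)$ and an integer $D\ge1$. Let $\mathcal F$ consist of the functions $F(x)=P(x)/(1-a^2x^2)^D$, where $P$ is a polynomial of degree at most $2D$. There is a signed measure $\nu$ on $[-a,a]$, of total variation norm $\|\nu\|\le(e/a^2)^{2D+1}$, such that*
$$\int F\,d\nu=0\quad\text{and}\quad\int xF\,d\nu=F(\infty)\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Let $L=2D+1$, and let $\nu_0$ be the divided difference of order $L$ at $L+1$ equally spaced points from $-a$ to $a$. On polynomials of degree at most $L$, it returns the coefficient of $x^L$. Its norm is $2^L/(L!\,(2a/L)^L)\le(e/a)^L$.

Take $\nu=(-a^2)^{-D}(1-a^2x^2)^D\nu_0$. Then $\int F\,d\nu=0$. Also, $\int xF\,d\nu$ is $(-a^2)^{-D}$ times the coefficient of $x^{2D}$ in $P$, which equals $F(\infty)$. ∎

### A.3 Proof of Theorem 3.2

Let $a=\tanh(B/4)$. Theorem 3.1 supplies the term $r$. It also settles the case $p>a^2/2$, where $\tau/\sqrt p\le Cr$. Assume from now on that $p\le a^2/2$.

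**Truncation.** Let $C_1=C_1(B)$ be sufficiently large. Set $t=C_1/\gamma$ and
$$D=\left\lceil\frac{ke^t+\log(20n)}t\right\rceil,\qquad\delta=\min\left\{e^{-C_1D}\sqrt r,\ \frac{a\tau}{120\sqrt p}\right\}.$$
Since $C_1D\le\gamma\log n+C_\gamma k$, it suffices to show that $\mathcal R_1\ge\delta/2$.

By Chernoff's bound, some user has more than $D$ responses with probability at most $n\exp(ke^t-tD)\le1/20$. We condition on the complementary event, whose probability does not depend on the parameters.

Encode a row as $\xi\in\{-1,0,1\}^m$, with $0$ for a missing entry and $\pm1$ for the two responses. Let $U$ have the conditioned missingness pattern and independent fair signs. The monomials $\xi_S=\prod_{j\in S}\xi_j$ are orthogonal in $L^2(U)$, and $\|\xi_S\|_U^2\le2p^{|S|}$.

**Construction of the models.** Use the coordinates $x=\tanh(\theta/2)$ and $y_j=\tanh(\beta_j/2)$. A user with ability $x$ has row density $\prod_j(1+\xi_jg(x,y_j))$ relative to $U$, where
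$$g(x,y)=\frac{x-y}{1-xy}.$$

Draw $v=(i,z)$ uniformly from $[m]\times\{\pm1\}^m$. In model $\pm$, set $y_i=\pm\delta$ and $y_j=az_j$ for $j\ne i$. Draw the abilities independently from
$$G_\pm=(1-\delta\|\nu\|)\,G_0+\delta(|\nu|\pm\nu),$$
where $G_0$ is the point mass at zero and $\nu$ comes from Lemma A.2. For large $C_1$ we have $\delta\|\nu\|\le1$ and $\delta\le a/2$. Since $1\in\mathcal F$, the measure $\nu$ has total mass zero. So both $G_\pm$ are probability measures.

All abilities and difficulties lie in $[-B/2,B/2]$. Subtracting the mean difficulty from all of them gives admissible parameters with the same data distribution. After this normalization, the two values of $\beta_i$ differ by $4(1-1/m)\operatorname{artanh}\delta\ge2\delta$.

**The difference of the densities.** The row densities are
$$L_\pm(\xi)=\int\big(1+\xi_ig(x,\pm\delta)\big)F(x)\,dG_\pm(x),\qquad F(x)=\prod_{j\ne i}\big(1+\xi_jg(x,az_j)\big).$$
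At most $D$ factors differ from $1$. Each factor of $F$ is a polynomial of degree at most two divided by $1-a^2x^2$. Hence $F\in\mathcal F$. Moreover, $0\le F\le2^D$ on $[-a,a]$, and $L_\pm\ge(1-\tanh(B/2))^D$.

By Lemma A.2, $\int F\,dG_+=\int F\,dG_-$. For the other term,
$$\int g(x,\pm\delta)F\,dG_\pm=\mp\delta(1-\delta\|\nu\|)F(0)+\delta\int xF\,d(|\nu|\pm\nu)+\delta\int\big(g(x,\pm\delta)-x\big)F\,d(|\nu|\pm\nu).$$
Since $|g(x,\pm\delta)-x|\le2\delta$, a second use of Lemma A.2 gives $L_+-L_-=h_1+h_2$, where
$$h_1=2\delta\,\xi_i\big(F(\infty)-F(0)\big).$$
The remainder $h_2$ is $\xi_i$ times a function of the other coordinates, bounded by $K=6\cdot2^D\|\nu\|\delta^2$.

Being odd in $\xi_i$, the function $h_2$ integrates to zero. Also $K\le\min L_-$ for large $C_1$. Thus $L_-+h_2$ is a probability density, and we compare both models to it.

**The first-order term.** We have $g(\infty,az_j)=-z_j/a$ and $g(0,az_j)=-az_j$. Expanding the products,
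$$h_1=2\delta\sum_{\emptyset\ne T\subseteq[m]\setminus\{i\}}(-1)^{|T|}\big(a^{-|T|}-a^{|T|}\big)\,z_T\,\xi_{T\cup\{i\}}.$$
The term $T=\emptyset$ has cancelled, which is the purpose of the construction. By orthonormality of the $z_T$ and Bessel's inequality,
$$\begin{aligned}\mathbb E_v\langle h_1,\psi\rangle^2&\le\frac{4\delta^2}m\sum_{|S|\ge2}|S|\,a^{-2(|S|-1)}\langle\xi_S,\psi\rangle^2\\&\le\frac{8\delta^2p}m\max_{j\ge1}\,(j+1)\Big(\frac p{a^2}\Big)^j\,\|\psi\|_U^2=\frac{16\delta^2p^2}{a^2m}\|\psi\|_U^2.\end{aligned}$$
By Lemma A.1, the releases under $L_+$ and $L_-+h_2$ have average distance at most $12\delta\sqrt p/(a\tau)\le1/10$.

**The second-order term.** We bound the distance between the releases under $L_-+h_2$ and $L_-$ in two ways.

First, the $\chi^2$ divergence for one row is at most $2pK^2/\min L_-$. By Pinsker's inequality, even the raw datasets are within distance $e^{CD}\delta^2/s$.

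Second, Cauchy–Schwarz gives $\langle h_2,\psi\rangle^2\le2pK^2\,\mathbb E_U[\psi^2\xi_i^2]$. Since $\sum_i\xi_i^2\le D$, condition (4) holds with $\lambda^2=2pDK^2/m$. Lemma A.1 gives average distance at most $e^{CD}\delta^2/\tau$.

The constant $C$ does not depend on $C_1$. The smaller of the two bounds is at most $2e^{CD}\delta^2/r$, which is below $1/10$ for large $C_1$.

**Conclusion.** Undoing the truncation adds at most $1/10$. For some $v$, the two releases are therefore within distance $3/10$. By Le Cam's two-point argument, in one of the models any estimator misses $\beta_i$ by at least $\delta$ with probability at least $7/20$. The same then holds for some fixed vector of abilities. Hence $\mathcal R_1\ge\delta/2$. ∎

## B Proofs of Error Guarantees

### B.1 Preliminaries

The assumption $r\le1$ gives $m\le n^2$. Bounds on random quantities below hold with probability $1-O(1/n)$, simultaneously over the items. All our estimates are bounded and $r^2\ge1/n$, so these bounds imply the root mean square guarantees.

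Each group has $n'=\lfloor n/4\rfloor$ users. For each group, the quantities in (2) refer to $\beta^*$ and to that group's empirical ability distribution.

**Releasing an average.** Suppose that $\|\phi(x)\|_2\le R$ for all rows $x$. In both models, a one-shot mechanism can release $\frac1{n'}\sum_l\phi(X_l)+Z$ so that, given the data,
$$\langle w,Z\rangle\text{ is centered and subgaussian with scale }O(R\|w\|_2/N)\text{ for every }w.\tag{6}$$
In the central model, add Gaussian noise of standard deviation $2R/\epsilon$ to each coordinate of the sum (Bun and Steinke, 2016). In the local model, use the $\epsilon$-DP randomizer of Błasiok et al. (2019). It is unbiased on the unit ball and has $O(1/\epsilon)$-subgaussian error (see Edmonds et al., 2020, Lemma 9).

A constant number of statistics can be released together by rescaling and concatenating them. Releases from disjoint groups combine into a single one-shot mechanism with the same budget.

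**Item statistics.** Let $\bar A_{li}=A_{li}$ if user $l$ has at most $2k+3$ responses, and $\bar A_{li}=0$ otherwise. Let $p_t=\Pr(\bar A_{l1}=\dots=\bar A_{lt}=1)$. By Markov's inequality, $p^t/2\le p_t\le p^t$ for $t\le3$.

Call $\frac1{n'p}\sum_l\zeta_{li}$, $i\in[m]$, an *item statistic* if each $\zeta_{li}$ is a function of row $l$ with $|\zeta_{li}|\le C\bar A_{li}$. By Bernstein's inequality, it is within $\tilde O(s)$ of its mean. It has $R=O(\sqrt k/p)$, so the noise in each coordinate has scale $O(\tau)$. Therefore
$$\text{a released item statistic is entrywise within }\tilde O(r)\text{ of its mean.}\tag{7}$$

**Pairwise counts.** For $i\ne j$, let $\hat P_{ij}$ be the release of $\frac1{n'p_2}\sum_l\bar A_{li}\bar A_{lj}X_{li}(1-X_{lj})$. It has mean $P_{ij}$, and $R=O(k/p^2)=O(m/p)$.

**Lemma B.1.** *(i) For fixed weights $|w_j|\le C$, the averages $\frac1m\sum_{j\ne i}w_j\hat P_{ij}$ and $\frac1m\sum_{j\ne i}w_j\hat P_{ji}$ are within $\tilde O(s+\tau/\sqrt p)$ of their means. Without the noise, they are item statistics.*

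*(ii) If $\|v\|_2\le\sqrt m$ and $|w_{ij}|\le C(|v_i|+|v_j|)$, then $m^{-2}\sum_{i\ne j}w_{ij}(\hat P_{ij}-P_{ij})$ is subgaussian with scale $O(r)$.*

*Proof.* In (i), the summands satisfy $|\zeta_{li}|\le C\bar A_{li}\,pk/(p_2m)\le C\bar A_{li}$. By (6), the noise has scale $O(\sqrt m/(Np))=O(\tau/\sqrt p)$.

In (ii), the noise has scale $O(1/(Np))$, which is $O(\tau)$ because $k\ge1$. Each user contributes at most
$$\frac{Ck}{np^2m^2}\sum_i\bar A_{li}|v_i|\le\frac{C\sqrt{km}}{nk}=\frac C{n\sqrt p}$$
in absolute value. Hoeffding's lemma gives sampling error of scale $O(s)$. ∎

### B.2 Proof of Theorem 4.1(a)

**Candidates.** For a distribution $G$ on $[-B,B]$, let $f_G(b)=\int\sigma(\theta-b)\,dG$. Its slope on $[-B,B]$ is at most $-c$. With $x=\tanh(\theta/2)$ and $y=\tanh(b/2)$,
$$2\sigma(\theta-b)-1=-y+(1-y^2)\sum_{t\ge1}x^ty^{t-1}.$$
The series converges geometrically. So rounding the first $O(\log n)$ moments of $x$ to multiples of $1/n$ determines $f_G$ within $O(1/n)$. Keeping one distribution for each attainable rounding gives a net of size $\exp(O(\log^2n))$.

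Let $G_1$ be the ability distribution of group 1. By (7) with $\zeta_{li}=(p/p_1)\bar A_{li}X_{li}$, this group yields $\hat f_i=f_{G_1}(\beta_i^*)+\tilde O(r)$. For each $G$ in the net, form the candidate whose $i$-th coordinate minimizes $|f_G(b)-\hat f_i|$ over $b\in[-B,B]$. The slope bound shows that some candidate $b^\circ$ satisfies $\|b^\circ-\beta^*\|_\infty=\tilde O(r)$.

**Selection.** We select by pairwise tests, in the classical manner of Le Cam and Birgé. For candidates $b,b'$, let $v$ be $b-b'$ centered and rescaled to norm $\sqrt m$, or zero if $b-b'$ is constant. Using group 2, set
$$T(b,b')=\frac1{m^2}\sum_{i\ne j}(v_i-v_j)\big(e^{b_i}\hat P_{ij}-e^{b_j}\hat P_{ji}\big).$$
Condition on the release from group 1. By Lemma B.1(ii) and a union bound, all these statistics are within $\tilde O(r)$ of their means. Using (3), the bound on $b^\circ-\beta^*$, and $m^{-2}\sum_{i,j}|v_i-v_j|\le2$, we obtain
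$$T(b,b')=\frac1{m^2}\sum_{i\ne j}(v_i-v_j)\,e^{\beta_i^*}P_{ij}\big(e^{b_i-b_i^\circ}-e^{b_j-b_j^\circ}\big)+\tilde O(r).$$

Thus $T(b^\circ,b')=\tilde O(r)$ for every $b'$. When $b'=b^\circ$, every summand is nonnegative and $P_{ij}\ge c$. Writing $\Pi$ for centering, this gives
$$T(b,b^\circ)\ge c\,\|\Pi(b-b^\circ)\|_2/\sqrt m-\tilde O(r).$$

Let $\hat b$ minimize $\max_{b'}T(b,b')$. Then $T(\hat b,b^\circ)\le\max_{b'}T(b^\circ,b')=\tilde O(r)$. Hence $\tilde\beta=\Pi\hat b$ has average error $\tilde O(r)$. ∎

### B.3 Proofs of Theorems 4.1(b) and 4.2

The pilot $\tilde\beta$ is bounded and independent of group 3. By (3) and part (a), for every $i$,
$$\frac1m\sum_{j\ne i}e^{\tilde\beta_j}P_{ji}=\frac{e^{\beta_i^*}}m\sum_{j\ne i}e^{\tilde\beta_j-\beta_j^*}P_{ij}=e^{\beta_i^*}\cdot\frac1m\sum_{j\ne i}P_{ij}+\tilde O(r).$$
The last average is at least $c$. Suppose that the first and last averages are estimated within $\eta$. Take their ratio, clip it to $[e^{-B},e^B]$, and take the logarithm (return zero if the ratio is undefined). The result is within $O(\eta)+\tilde O(r)$ of $\beta_i^*$.

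If group 3 releases $\hat P$, Lemma B.1(i) gives $\eta=\tilde O(s+\tau/\sqrt p)$. This proves Theorem 4.1(b).

If $\tilde\beta$ is published first, group 3 can release the two averages directly as item statistics. Then (7) gives $\eta=\tilde O(r)$. Each user enters only one release, so the privacy guarantee is unchanged. Together with Theorem 3.1, this proves Theorem 4.2. ∎

### B.4 Proof of Theorem 4.1(c)

Write $\mathcal E\psi(v)=\mathbb E\,\psi(\mathrm{Bin}(k_0,v))$. The first lemma uses sample splitting and unbiased estimation of local polynomials, as in Han et al. (2018).

**Lemma B.2.** *Let $\rho\in(0,1]$, and let $J\subseteq[0,1]$ be a closed interval of length at least $\rho$. Suppose that $|f^{(d)}|\le d!\,\rho^{-d}$ on $J$ for all $d\ge0$. Then some $\psi:\{0,\dots,k_0\}\to[-2,2]$ satisfies*
$$\|f-\mathcal E\psi\|_{C^2(J)}\le Ce^{-ck_0},$$
*where the constants depend only on $\rho$.*

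*Proof.* For bounded $k_0$, take $\psi=0$. Otherwise let $d_0=\lfloor c_0k_0\rfloor$, where $c_0>0$ satisfies $c_0\le\rho^2/64$ and $c_0\log(1/\rho)\le\rho^2/256$.

Take $k_0$ independent Bernoulli$(v)$ variables, with $v\in J$. Let $\hat v$ be the mean of the first $\lceil k_0/2\rceil$, projected onto $J$. For each $1\le d\le d_0$, form $d$ disjoint blocks of size $\lfloor k_0/(2d)\rfloor$ from the rest, with means $Y_{d1},\dots,Y_{dd}$. Define
$$\Psi=f(\hat v)+\sum_{d=1}^{d_0}\frac{f^{(d)}(\hat v)}{d!}\prod_{j=1}^d(Y_{dj}-\hat v).$$
Given $\hat v$, the mean of $\Psi$ is the Taylor polynomial of $f$ about $\hat v$, evaluated at $v$. By Hoeffding's inequality,
$$|\mathbb E\Psi-f(v)|\le\mathbb E\big(|\hat v-v|/\rho\big)^{d_0+1}\le4^{-d_0-1}+2\rho^{-d_0-1}e^{-\rho^2k_0/16}\le Ce^{-ck_0}.$$

Each block has size at least $16/\rho^2$, so $\mathbb E|Y_{dj}-v|\le\rho/8$. For each $d$, the blocks together contain at least $k_0/4$ variables. By the inequalities of Hoeffding and McDiarmid, with probability at least $1-(d_0+2)e^{-\rho^2k_0/128}$,
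$$|\hat v-v|\le\frac\rho4\qquad\text{and}\qquad\frac1d\sum_{j=1}^d|Y_{dj}-v|\le\frac\rho4\quad\text{for all }d\le d_0.$$
On this event, the AM–GM inequality gives $|\Psi|\le\sum_{d\ge0}2^{-d}=2$. In all cases, $|\Psi|\le(d_0+1)e^{\rho^2k_0/256}$. So clipping $\Psi$ to $[-2,2]$ changes its mean by at most $Ce^{-ck_0}$.

Let $\psi$ be the conditional mean of the clipped variable given the total number of ones. It does not depend on $v$, and $\|f-\mathcal E\psi\|_\infty\le Ce^{-ck_0}$ on $J$. Also $\|f-\mathcal E\psi\|_{C^3(J)}\le Ck_0^3$. The interpolation inequality $\|g\|_{C^2}\le C\|g\|_\infty^{1/3}\|g\|_{C^3}^{2/3}$ finishes the proof. ∎

The next lemma is the deterministic counterpart of the lower-bound construction.

**Lemma B.3.** *Let $(G,\beta)$ and $(G^\dagger,\beta^\dagger)$ have all abilities and difficulties in $[-B,B]$. Suppose that*
$$\frac{k_0}m\|\beta-\beta^\dagger\|_1\le\eta,\qquad\max_{i,t}|M_{it}-M_{it}^\dagger|\le\eta,\qquad\|H-H^\dagger\|_1\le\eta.$$
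*Then $\|\beta-\beta^\dagger\|_\infty\le C(\eta+e^{-ck_0}\sqrt\eta)$.*

*Proof.* Let $d=\beta^\dagger-\beta$ and $\Delta=G^\dagger-G$. Note that $\|u-u^\dagger\|_\infty\le\eta/k_0$. Also, $\sigma_j-\sigma_j^\dagger=d_j\kappa_j$ for a function $\kappa_j$ with values in $[c,1]$ on $[-B,B]$.

For a polynomial $Q$ of degree at most two, let $|Q|$ be the sum of the absolute values of its coefficients. The hypothesis on $M$ gives
$$\int\sigma_jQ(u)\,d\Delta=d_j\int\kappa_jQ(u)\,dG^\dagger+O(|Q|\eta).\tag{8}$$

**Step 1: $\Delta$ is small on analytic functions.** Averaging (8) over $j$, with $Q(u)=1$ and $Q(u)=u$, shows that $\int u\,d\Delta$ and $\int u^2\,d\Delta$ are $O(\eta)$. Let $J=u([-B,B])$ and $V=\operatorname{Var}_{G^\dagger}(u)$. Taylor expansion about $\int u\,dG^\dagger$ gives
$$\left|\int f(u)\,d\Delta\right|\le C\|f\|_{C^2(J)}(V+\eta).\tag{9}$$

On the strip $|\operatorname{Im}\theta|<1$, the functions $\sigma_j$ and $u$ are analytic and bounded by $1$. Moreover, $u'\ge c$ on $[-B,B]$. Hence there is $\rho=\rho(B)>0$ such that $|J|\ge\rho$ and $u^{-1}$ extends analytically, with values in the strip, to the disc of radius $\rho$ about each point of $J$.

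Let $h$ be analytic and $O(1)$ on the strip, and real on the real line. By Cauchy's estimates, Lemma B.2 applies to a constant multiple of $h\circ u^{-1}$. For the resulting $\psi$, the function $\mathcal E\psi$ is $O(k_0)$-Lipschitz. So the hypothesis on $H$ gives $\int\mathcal E\psi(u)\,d\Delta=O(\eta)$. Applying (9) to the approximation error, we obtain a constant $c_1>0$ with
$$\left|\int h\,d\Delta\right|\le CW,\qquad W=\eta+e^{-c_1k_0}V.\tag{10}$$

**Step 2: an item with a large error has few neighbors.** Fix $i$ and let $\delta=|d_i|$. We may assume that $\delta\ge C_2\eta$ for a large constant $C_2$.

Put $E(b)=\int\sigma(\theta-b)\,d\Delta$. By (10), both $|E|$ and $|E'|$ are at most $CW$. By (8) with $Q=1$,
$$c|d_j|-C\eta\le|E(\beta_j)|\le|d_j|+C\eta.\tag{11}$$
Taking $j=i$ gives $\delta\le CW$. For large $C_2$ this forces $W\ge2\eta$, and hence
$$W\le2e^{-c_1k_0}V.\tag{12}$$

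Let $\ell=c_2\delta/W\le1$ for a small constant $c_2$. Call $j$ *near* if $|\beta_j-\beta_i|\le\ell$, and *far* otherwise. By (11) and the bound on $E'$, every near item has $|d_j|\ge c\delta$. Since $\|d\|_1\le m\eta$, the fraction of near items is at most $C\eta/\delta$.

**Step 3: a positive test function.** Write $w_j=e^{\beta_j}$. For far $j$, we have $|w_i-w_j|\ge c\ell$ and
$$\sigma_i\sigma_j=\frac{w_i\sigma_i-w_j\sigma_j}{w_i-w_j}.$$
Let $\mu=\frac1m\sum_{j\text{ far}}w_i/(w_i-w_j)$, so that $|\mu|\le C/\ell$. Then
$$\sigma_i\,(u-\mu)=-\frac1m\sum_{j\text{ far}}\frac{w_j}{w_i-w_j}\,\sigma_j+\frac1m\sum_{j\text{ near}}\sigma_i\sigma_j.$$
Multiply both sides by $(u-\mu)/(1+|\mu|)$ and integrate against $\Delta$.

On the right, (8) bounds the far sum by $\frac C{\ell m}\sum_j(|d_j|+\eta)\le C\eta/\ell$. By (10) and Step 2, the near sum is at most $CW\eta/\delta$. Both are $O(W\eta/\delta)$.

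On the left, apply (8) with $Q(u)=(u-\mu)^2/(1+|\mu|)$. This polynomial is nonnegative, and $|Q|=1+|\mu|\le C/\ell$. Its integral against $G^\dagger$ is at least $V/3$. Indeed, this is clear if $|\mu|\le2$, and otherwise $Q\ge1/3$ on $[0,1]$. So the left side has absolute value at least $c\delta V-CW\eta/\delta$.

Comparing the two sides gives $\delta^2\le C\eta W/V$. By (12), $\delta^2\le Ce^{-c_1k_0}\eta$. ∎

*Proof of Theorem 4.1(c).* Let $T_l$ be the number of positive responses of user $l$, and let $(y)_t$ denote the falling factorial. For $t=0,1,2$, group 4 releases the item statistic $\hat M_{it}$ given by
$$\zeta_{li}=\frac p{p_{t+1}(m-1)_t}\,\bar A_{li}X_{li}\,(T_l-1)_t.$$
Its mean is the average of $\int\sigma_i\sigma_{j_1}\cdots\sigma_{j_t}\,dG$ over distinct $j_1,\dots,j_t\ne i$, which is $M_{it}+O(1/m)$. By (7) and $r\ge1/m$, we get $\hat M_{it}=M_{it}+\tilde O(r)$.

Each user in group 4 with at least $k_0$ responses also contributes a probability vector: the law of the number of ones among $k_0$ of her responses, chosen uniformly. Other users contribute zero. A binomial median is at least $\lfloor mp\rfloor$, so a user has $k_0$ or more responses with a known probability of at least $1/2$. Dividing the released average by this probability gives $\hat H$.

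Sampling $k_0$ items with and without replacement differs by at most $k_0^2/m$ in total variation. By (6) and Hoeffding's inequality,
$$\|\hat H-H\|_1=\tilde O\big(n^{-1/2}+N^{-1}+m^{-1}\big)=\tilde O(r).$$

Let $\eta_0=Cr\log^Cn$ for a large $C$. Choose any pair $(G,\beta)$, with abilities and difficulties in $[-B,B]$, for which
$$\tfrac1m\|\beta-\tilde\beta\|_1,\qquad\max_{i,t}|M_{it}-\hat M_{it}|,\qquad\|H-\hat H\|_1$$
are all at most $\eta_0$. Return $\beta$, or zero if no such pair exists.

With probability $1-O(1/n)$, the true pair is feasible, by part (a) and the bounds above. Apply Lemma B.3 to the chosen pair and the true pair, with $\eta=2k_0\eta_0$. The entrywise error is $\tilde O(r+e^{-ck_0}\sqrt r)$. Finally, $e^{-ck_0}\le Ce^{-ck}+C/n$, which completes the proof. ∎
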